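# Worst-case plateau length and learning cost of two-layer erf perceptrons with multiple output units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Additional output units have been observed to shorten learning plateaus. We determine how many are needed in the worst case, for bias-free two-layer erf perceptrons with Gaussian inputs in dimension $N$. The teacher has $M$ hidden units and $O$ outputs, and its first layer may be chosen after its second. Put $m=\lceil M/O\rceil$. For almost every second layer, the largest possible information exponent is exactly $2m-1$. At fixed widths, the longest initial plateau of population gradient flow, started from a random first layer and a zero second layer, therefore has length of order $N^{2m-2}$ if $O<M$ and $\log N$ if $O\ge M$. Every learning rule based on correlational queries has worst-case cost at least of order $N^{m-1/2}$. Conversely, if a bounded second layer is randomly perturbed, then with high probability a moment algorithm learns the whole teacher for every first layer with bounded norms. Its cost is $N^{Cm}$ times a polynomial in the widths, the inverse accuracy and the inverse perturbation size. No rank or separation condition on the first layer is needed.

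Keywords: neural network, plateau, multiple outputs, information exponent, correlational queries

## 1. Introduction

A perceptron trained by gradient descent can spend most of its training time at nearly constant loss. The classical explanations concern networks with one output. They attribute these plateaus to symmetric fixed points of the order parameter equations [2, 3] and to singular regions of the parameter space [4].

Following a suggestion in [5], Yoshida, Karakida, Okada and Amari [1] derived the order parameter equations for several outputs. With two hidden units, they found that the plateau shortens as the second layer becomes less degenerate. Fukumizu *et al* [6] showed that, with several outputs, duplicating a unit of a local minimum produces a saddle under a suitable condition. These results leave open how many outputs a teacher of width $M$ needs, and how much each one helps.

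The computational literature describes two extremes. With one output, there are teachers that defeat all correlational learning rules of polynomial cost [7, 8], and the corresponding algorithm for ReLU units has an exponent of order $M$ [9]. With at least $M$ outputs, polynomial algorithms are known for ReLU units under rank conditions on both layers [10, 11]. Polynomial algorithms for arbitrary first layers are known when the output weights are positive or few of them are negative [12–15].

We show that the ratio $M/O$ governs the range between these extremes. For almost every second layer, it gives the exact worst-case information exponent and the exact exponent of the longest initial plateau. It also gives the exponent of $N$ in the cost of correlational learning, up to a constant factor. In particular, for a Gaussian second layer and bounded first-layer norms, correlational learning of all first layers has polynomial cost exactly when $M/O$ stays bounded. For an arbitrary second layer with $r$ singular values bounded away from zero, the algorithm has an exponent of order $M-r+1$, which is also optimal.

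Several tools come from earlier work. The relation between information exponents and escape times is known in other training schemes [16, 17]. The correlational bound follows the argument of [7, 8, 18], and the cancellation of moments by an antipodal argument goes back to Hobby and Rice [19]. The successive compression of moment tensors is due to Liu and Li [20] and Diakonikolas and Kane [12]. For the estimator that we use, see [12, 13], and for a related column-space construction, see [15]. The new ingredients are the exact count in theorem 1 and a nondegeneracy property of the second layer. This property holds for all first layers at once and replaces positivity in the compression scheme.

## 2. Model

The input $\xi\in\mathbb R^N$, with $N\ge2$, is standard Gaussian. As in [1], the teacher and student outputs are

$$
t=\sum_{n=1}^M v_n\,g(B_n\cdot\xi),\qquad s=\sum_{i=1}^K w_i\,g(J_i\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2),
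$$

where $v_n,w_i\in\mathbb R^O$. We write $V=(v_1,\dots,v_M)$ and

$$
m=\lceil M/O\rceil .
$$

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|f\|^2=\mathbb E|f(\xi)|^2$. The generalization loss is $\varepsilon_g=\frac12\|s-t\|^2$.

Let $\zeta$ be an independent standard Gaussian vector. The normalized Hermite tensors are

$$
h_k(\xi)=\mathbb E_\zeta(\xi+\mathrm i\zeta)^{\otimes k}/\sqrt{k!}. \tag{1}
$$

The maps $P\mapsto P\cdot h_k$ are isometries on symmetric tensors, and their ranges for different $k$ are orthogonal. For any tensor $P$, we have $\|P\cdot h_k\|\le|P|$.

Put $u(B)=B/\sqrt{1+|B|^2}$. Since $\mathbb E\,g(x+B\cdot\xi)=g(x/\sqrt{1+|B|^2})$, Gaussian integration by parts gives

$$
g(B\cdot\xi)=\sum_{k\text{ odd}}\gamma_k\,u(B)^{\otimes k}\cdot h_k(\xi),\qquad \gamma_k=\frac{g^{(k)}(0)}{\sqrt{k!}} .
$$

The numbers $\gamma_k^2=\frac2\pi\,((k-2)!!)^2/k!$ are the Taylor coefficients of $\frac2\pi\arcsin$. They sum to one, and $|\gamma_k|\ge1/(2k)$. With $u_n=u(B_n)$, we obtain

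$$
t=\sum_{k\text{ odd}}\gamma_kS_kh_k,\qquad S_k=\sum_{n=1}^Mv_n\otimes u_n^{\otimes k}. \tag{2}
$$

We regard $S_k$ as an $O\times N^k$ matrix. The *information exponent* of a nonzero teacher is the least odd $k$ with $S_k\ne0$.

## 3. Information exponent of the teacher

Hidden units can cancel one another in the low-order terms of (2). The following theorem gives the exact extent of this cancellation.

**Theorem 1.** *For Lebesgue-almost every $V\in\mathbb R^{O\times M}$, the following hold in every dimension $N$.*

*(a) For every first layer and every $x$ that is not orthogonal to all the $B_n$, there is an odd $k\le2m-1$ with $S_kx^{\otimes k}\neq0$. In particular, every nonzero first layer gives information exponent at most $2m-1$.*

*(b) There are $\beta_1,\dots,\beta_M\in[-1,1]$, depending only on $V$, such that for every unit vector $e$ the teacher $t_e$ with $B_n=\beta_ne$ has information exponent exactly $2m-1$.*

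The proof is in appendix A. The exceptional set of second layers does not depend on the first layer. Part (a) also shows that every relevant input direction is visible by order $2m-1$.

## 4. Length of the initial plateau

Consider gradient flow on $\varepsilon_g$, with both layers trained at the same rate. This is the small learning rate limit of the online rule in [1], where time $\tau$ corresponds to $\tau N/\eta$ examples. We start from $w_i=0$ and independent $J_i\sim\mathcal N(0,I/N)$. The decrease of the loss is

$$
\Delta(\tau)=\varepsilon_g(0)-\varepsilon_g(\tau).
$$

As $N$ grows, we keep $K$, $V$ and the inner products $B_n\cdot B_{n'}$ fixed.

**Theorem 2.** *Let a nonzero teacher have information exponent $k$. Put $\Theta_N=N^{k-1}$ if $k\ge3$, and $\Theta_N=\log N$ if $k=1$. For every $\nu>0$, there are $c,C>0$, independent of $N$, such that for all large $N$,*

$$
\Delta(c\,\Theta_N)\le CN^{-1/2},\qquad \Delta(C\,\Theta_N)\ge c
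$$

*with probability at least $1-\nu$.*

We give the proof in appendix B. Theorems 1 and 2 together yield the plateau law.

**Corollary 3.** *For almost every $V$ and every fixed student width, the longest initial plateau of this flow, over all nonzero first layers, has length of order*

$$
N^{2\lceil M/O\rceil-2}\quad\text{if }O<M,\qquad \log N\quad\text{if }O\ge M.
$$

For example, with $M=12$ and $O=1,2,4,6,12$, the lengths are of order $N^{22},N^{10},N^4,N^2,\log N$. The proof shows that the plateau lies next to the singular region $w_i=0$, called $\mathcal R_2$ in [1].

The upper bound also applies when units are added later. Freeze a student, with order parameters independent of $N$, whose first layer does not span all the $B_n$. Choose $x$ orthogonal to its first layer but not to all the $B_n$. Theorem 1(a) shows that the residual has information exponent at most $2m-1$. The residual is itself a perceptron, so theorem 2 applies to new units trained on it.

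When $O<M$, the teacher $t_e$ also obstructs the limiting equations of [1], for any learning rate and any initial second layer. In their notation, $x_i=J_i\cdot\xi$, $y_n=B_n\cdot\xi$ and $R_{in}=J_i\cdot B_n$. At $R=0$, the variables $x_i$ are independent of the $y_n$, so

$$
\frac{dR_{in}}{d\tilde\alpha}=\eta\,\mathbb E[g'(x_i)]\;w_i\cdot\mathbb E[t\,y_n]=0,
$$

because $S_1=0$. By uniqueness of solutions, $R$ remains zero. The loss then never falls below $\frac12\|t\|^2$.

## 5. Lower bound for correlational learning rules

A *correlational query* of tolerance $\delta$ specifies a function $\varphi:\mathbb R^N\to\mathbb R^O$ with $\|\varphi\|\le1$. It receives an arbitrary number within $\delta$ of $\mathbb E[\varphi\cdot t]$. The gradient of the squared loss depends on the teacher only through such expectations. The model therefore includes gradient descent with bounded additive gradient errors, for any student architecture.

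**Theorem 4.** *Let $V$ and $t_e$ be as in theorem 1. Suppose that a possibly randomized rule makes $q$ queries of tolerance $\delta\le\|t_e\|/2$. Suppose also that, for every $e$, it returns $\hat t$ with $\|\hat t-t_e\|\le\|t_e\|/2$ with probability at least $2/3$. Then*

$$
(q+1)/\delta^2\ge c\,N^{m-1/2},
$$

*where $c>0$ depends only on $V$.*

The norm $\|t_e\|$ does not depend on $e$ or $N$. The proof is in appendix C.

## 6. Cases for wide teachers

So far the widths have been fixed. We now learn the entire teacher while controlling the dependence on $M$. Theorem 1 is not sufficient for this purpose, since it gives no bound on nearly complete cancellations.

For $a\in[-1,1]^M$ and $z\in[0,1]^M$, define the $M\times p$ matrix

$$
X(a,z)=(a_nz_n^j)_{1\le n\le M,\;0\le j<p},
$$

and put $\sigma(X)=\min_{|q|=1}|Xq|$. For $0<\kappa\le1$, we call $V$ *$(p,\kappa)$-nondegenerate* if

$$
|VX(a,z)|\ge\kappa\,\sigma(X(a,z))^2\qquad\text{for all }a,z. \tag{3}
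$$

This is a uniform version of the observability condition of linear systems theory. It concerns the second layer alone.

**Proposition 5.** *(a) If the $r$th singular value of $V$ is at least $\kappa_0\in(0,1]$, then $V$ is $(M-r+1,\kappa_0/\sqrt M)$-nondegenerate.*

*(b) Let $V=V_0+\omega\Xi$, where $V_0$ is arbitrary, $0<\omega\le1$, and $\Xi$ has independent standard Gaussian entries. Put $\Lambda=\|V_0\|_{\rm op}+3\sqrt M+\sqrt O$. With probability at least $1-2^{-M}$, we have $\|V\|_{\rm op}\le\Lambda$, and $V$ is $(p,\kappa)$-nondegenerate with*

$$
p=\lceil6M/O\rceil,\qquad \kappa=\frac{\omega^2}{1000\,\Lambda M^2}.
$$

**Theorem 6.** *Let $V$ be $(p,\kappa)$-nondegenerate, with $\|V\|_{\rm op}\le\Lambda$ and $|B_n|\le b$, where $\Lambda,b\ge1$. The labels may contain independent centered noise of mean squared norm at most $\Lambda^2$. Given $M,p,\kappa,\Lambda,b$ and $\varepsilon\in(0,1]$, an algorithm returns a polynomial $\hat t$ with $\|\hat t-t\|\le\varepsilon$ with probability at least $9/10$. The number of examples, the running time and the time needed to evaluate $\hat t$ are at most*

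$$
N^{Cp}\left(\frac{2MO\Lambda}{\kappa\varepsilon}\right)^{Cb^2}, \tag{4}
$$

*where $C$ is an absolute constant. The algorithm can instead use correlational queries whose number and inverse tolerance are at most (4).*

We count arithmetic operations and treat the singular value decomposition as a polynomial-time operation. Both proofs are in appendix D.

The algorithm does not know $V$. The first layer may depend on $V$, may have more units than inputs, and may contain arbitrarily close units. The algorithm recovers all Hermite terms up to an order $L$ proportional to $b^2\log(2M\Lambda/\varepsilon)$, without the cost $N^L$ of polynomial regression.

**Corollary 7.** *Let $V$ have independent standard Gaussian entries, and consider all first layers with $|B_n|\le1$. If $M/O$ is bounded along a sequence of architectures, then with probability at least $1-2^{-M}$ over $V$, all these teachers can be learned at a cost polynomial in $N,M,O,1/\varepsilon$. If $M/O$ is unbounded, no correlational rule has such a polynomial bound on its number of queries and inverse tolerance.*

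*Proof.* The first statement follows from proposition 5(b) and theorem 6. For the second, fix an architecture with $m$ as large as desired. Apply theorem 4 with $\varepsilon\le\|t_e\|/2$ fixed and $N\to\infty$. ∎

Without any randomness, proposition 5(a) gives an exponent of order $M-r+1$. To see that this order is optimal, take the direct sum of $I_{r-1}$ and a generic row of length $M-r+1$, and set the first $r-1$ weights $B_n$ to zero. Theorem 4 then gives the lower bound $N^{M-r+1/2}$.

## 7. Conclusion

For erf teachers with a generic second layer, the number of hidden units per output determines the worst case. It fixes the exponent of the initial plateau exactly and the exponent of correlational learning up to a constant factor. Under the initialization of section 4, polynomially long initial plateaus disappear precisely at $O\ge M$. For a Gaussian second layer and bounded first-layer norms, any fixed positive ratio $O/M$ already suffices for polynomial-time learning.

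The long plateaus come from first layers tuned to the second layer, and the lower bound concerns correlational rules only. We have not proved that gradient flow reaches zero loss after leaving its plateau. The full learning guarantee is for a moment algorithm, and whether the student perceptron itself can attain it remains open.

## Appendix A. Proof of the formula for the information exponent

Powers of vectors in $\mathbb R^M$ are taken entrywise.

**Lemma A.1.** *For almost every $V$, no nonzero $z\in\mathbb R^M$ satisfies*

$$
Vz=Vz^3=\dots=Vz^{2m-1}=0.
$$

*Proof.* Scale $z$ so that its distinct nonzero absolute values are $1=\lambda_1>\dots>\lambda_d>0$. There are finitely many choices of $d$ and of the assignment of $0$ or $\pm\lambda_l$ to each coordinate. Fix one such choice, and put $d'=\min(d,m)$.

By the Vandermonde determinant, the vectors $z,z^3,\dots,z^{2d'-1}$ are linearly independent. The pairs $(\lambda,V)$ for which $V$ annihilates them therefore form a smooth manifold of dimension

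$$
d-1+O(M-d').
$$

We have $d-1<Od'$. This is immediate if $d'=d$, and follows from $d\le M\le Om$ if $d'=m$. The manifold thus has dimension less than $OM$, so its projection to the space of matrices $V$ has measure zero. ∎

*Proof of theorem 1.* For (a), put $z_n=u_n\cdot x$. Then $z\ne0$ and $S_kx^{\otimes k}=Vz^k$, so the lemma applies.

For (b), consider the continuous odd map

$$
z\longmapsto(Vz,Vz^3,\dots,Vz^{2m-3})
$$

from the unit sphere of $\mathbb R^M$ to $\mathbb R^{O(m-1)}$. Since $O(m-1)\le M-1$, it has a zero $z$ by the Borsuk–Ulam theorem [21]. If $m=1$, take any unit vector $z$.

Set $\beta_n=z_n/\sqrt{2-z_n^2}$. Then $|\beta_n|\le1$ and $u_n=z_ne/\sqrt2$, so

$$
S_k=2^{-k/2}(Vz^k)\otimes e^{\otimes k}.
$$

This vanishes for odd $k\le2m-3$. By the lemma, it does not vanish for $k=2m-1$. ∎

## Appendix B. Proof of the escape time

Let $J$ have rows $J_i$ and let $W$ have columns $w_i$. Let $J^\parallel$ be the projection of the rows of $J$ onto the span of the $B_n$, and put $\rho=|J^\parallel|$. Constants may depend on the teacher, $K$ and $\nu$, but not on $N$.

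The decrease of the loss is

$$
\Delta=W\cdot A-\tfrac12\operatorname{tr}(WGW^{\mathsf T}),
$$

where the columns of $A$ and the entries of $G$ are

$$
A_i=\sum_{l\ge k,\ l\text{ odd}}\frac{\gamma_l^2\,S_l(J_i^\parallel)^{\otimes l}}{(1+|J_i|^2)^{l/2}},\qquad
G_{ij}=\frac2\pi\arcsin\big(u(J_i)\cdot u(J_j)\big). \tag{B.1}
$$

Along the flow, $\dot\Delta=|\nabla\Delta|^2$. Hence $\Delta\ge0$, and the distance travelled by time $\tau$ is at most $\sqrt{\tau\Delta(\tau)}$. In particular, the flow exists for all time.

Initially $JJ^{\mathsf T}\to I$ in probability, and $G=I/3$ when $JJ^{\mathsf T}=I$. There is therefore an $r_0>0$ such that, with probability tending to one, $G\succeq I/4$ and $|J_i|^2\le2$ throughout the ball $|J-J(0)|\le r_0$. We work in this ball.

The rows of $\sqrt N J^\parallel(0)$ are standard Gaussian vectors in a space of fixed dimension. By (B.1), $N^{k/2}A(0)$ converges in law to a nonzero polynomial of these vectors, and this limit is almost surely nonzero. Thus, with probability at least $1-\nu$ for large $N$, the bounds on the ball hold together with

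$$
\rho(0)\le CN^{-1/2},\qquad |A(0)|\ge cN^{-k/2}. \tag{B.2}
$$

**Lemma B.1.** *Put $y^2=\rho^2+k|W|^2$, and let $Z=(J^\parallel,kW)$, regarded as a vector in parameter space. While the flow is in the ball,*

$$
y\dot y=Z\cdot\nabla\Delta,\qquad |Z\cdot\nabla\Delta-2k\Delta|\le Cy^{2k+2},
$$

$$
\Delta\le Cy^{2k},\qquad |Z|^2\le y^2(1+Cy^2).
$$

*Proof.* Let $D$ be differentiation along the dilation of $J^\parallel$, with $W$ and $J-J^\parallel$ fixed. Then $D(J_i\cdot J_j)=2J_i^\parallel\cdot J_j^\parallel$. The series in (B.1) converges geometrically in the ball, and termwise differentiation gives

$$
|A|\le C\rho^k,\qquad |DA-kA|\le C\rho^{k+2},\qquad |DG|\le C\rho^2.
$$

From $0\le\Delta\le|W||A|-|W|^2/8$, we obtain $|W|\le C\rho^k$ and $\Delta\le C\rho^{2k}$. Moreover,

$$
Z\cdot\nabla\Delta=2k\Delta+W\cdot(DA-kA)-\tfrac12\operatorname{tr}(W\,DG\,W^{\mathsf T}),
$$

which proves the second assertion. The first follows by differentiating $y^2$. Finally, $|Z|^2=y^2+k(k-1)|W|^2$. The last term is zero for $k=1$ and at most $Cy^4$ for $k\ge3$. ∎

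*Proof of theorem 2.* **Lower bound on the time.** The lemma gives $\dot y\le Cy^{2k-1}$. By (B.2), we have $y\le CN^{-1/2}$ up to time $cN^{k-1}$ if $k\ge3$. If $k=1$, we have $y\le CN^{-1/4}$ up to time $c\log N$. The corresponding bounds on $\Delta$ are $CN^{-k}$ and $CN^{-1/2}$. In both cases $\sqrt{\tau\Delta}\to0$, so the flow stays in the ball during this time.

**Upper bound on the time.** The Hessian of $\Delta$ is bounded uniformly in $N$ for bounded $W$, because $g,g',g''$ are bounded. Since $|\nabla\Delta(0)|=|A(0)|$, it follows that $|\nabla\Delta(\tau)|\ge e^{-C\tau}|A(0)|$ for $\tau\le1$. Hence $\Delta(1)\ge cN^{-k}$. Together with the lemma, this gives

$$
cN^{-1/2}\le y(1)\le CN^{-1/2}.
$$

The ratio $\vartheta=\Delta/y^{2k}$ therefore satisfies $\vartheta(1)\ge\vartheta_0$ for a constant $\vartheta_0\in(0,1]$.

Choose a small constant $y_0$, depending on $\vartheta_0$. Follow the flow from time $1$ for as long as $y\le y_0$, $\vartheta\ge\vartheta_0/2$ and $J$ remains in the ball. On this interval, the lemma gives $Z\cdot\nabla\Delta\ge k\Delta$ and $|Z|\le2y$. In particular,

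$$
\dot y\ge\tfrac12\vartheta_0\,y^{2k-1}. \tag{B.3}
$$

Since $\dot\Delta\ge(Z\cdot\nabla\Delta)^2/|Z|^2$, we also have

$$
\frac{d\log\Delta}{d\log y}\ge\frac{Z\cdot\nabla\Delta}{\Delta}\,\frac{y^2}{|Z|^2}\ge2k-\frac{Cy^2}{\vartheta_0}.
$$

Integration gives $\vartheta\ge\vartheta_0\exp(-Cy_0^2/\vartheta_0)$, which exceeds $\vartheta_0/2$ for small $y_0$.

Next, $|\nabla\Delta|\ge\Delta/(2y)$ and $y\le(2\Delta/\vartheta_0)^{1/2k}$. The length of the path on this interval is thus at most

$$
\int\frac{d\Delta}{|\nabla\Delta|}\le2\int_0^{Cy_0^{2k}}\left(\frac{2\Delta}{\vartheta_0}\right)^{1/2k}\frac{d\Delta}{\Delta}\le C\vartheta_0^{-1/2k}y_0 .
$$

This is less than $r_0/2$ for small $y_0$, and the displacement before time $1$ tends to zero.

The interval can therefore end only when $y=y_0$. By (B.3), this happens by time $C\Theta_N$. At that time $\Delta\ge\vartheta_0y_0^{2k}/2$, and $\Delta$ never decreases. ∎

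## Appendix C. Proof of the correlational lower bound

Put $k=2m-1$, and write

$$
t_e=\sum_{l\ge k}c_l\,(e^{\otimes l}\cdot h_l),\qquad c_l\in\mathbb R^O,\qquad \sum_l|c_l|^2=\|t_e\|^2.
$$

Let $e,e'$ be independent uniform unit vectors. For a tensor $P$ of order $l\ge k$,

$$
\mathbb E(P\cdot e^{\otimes l})^2\le|P|^2\,|\mathbb E\,e^{\otimes2l}|
=|P|^2\big(\mathbb E(e\cdot e')^{2l}\big)^{1/2}
\le|P|^2\sqrt{(2k-1)!!}\;N^{-k/2}.
$$

Expand a query $\varphi$ in Hermite tensors. The Minkowski and Cauchy–Schwarz inequalities give

$$
\mathbb E_e\big(\mathbb E[\varphi\cdot t_e]\big)^2\le\sqrt{(2k-1)!!}\;\|t_e\|^2N^{-k/2}. \tag{C.1}
$$

Let the oracle answer zero whenever this is allowed. Consider the run in which all answers are zero. Its queries $\varphi_1,\dots,\varphi_q$ and its output $\hat t$ are independent of $e$. Put $\varphi_{q+1}=\hat t/\|\hat t\|$, or zero if $\hat t=0$.

If $|\mathbb E[\varphi_j\cdot t_e]|\le\delta$ for all $j\le q+1$, this is the actual run, and

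$$
\|\hat t-t_e\|^2\ge\|t_e\|^2-\delta^2>\|t_e\|^2/4.
$$

By (C.1) and Markov's inequality, the success probability is therefore at most $C(q+1)\delta^{-2}N^{-k/2}$. This proves theorem 4. ∎

## Appendix D. Proof of the learning guarantee

*Proof of proposition 5.* Inequality (3) is trivial when $\sigma(X)=0$. Also, $\sigma(X)\le|a|\le\sqrt M$.

(a) If $\sigma(X)>0$, the column space of $X$ has dimension $M-r+1$. It therefore meets the span of the first $r$ right singular vectors of $V$ nontrivially. For some unit vector $q$,

$$
|VX|\ge|VXq|\ge\kappa_0|Xq|\ge\kappa_0\,\sigma(X)^2/\sqrt M .
$$

(b) The Gaussian bound $\mathbb P(\|\Xi\|_{\rm op}>\sqrt M+\sqrt O+x)\le e^{-x^2/2}$ [22] gives $\|V\|_{\rm op}\le\Lambda$ except with probability $e^{-2M}$.

For $i\ge1$, put $\lambda=2^{-i}\sqrt M$. Changing each coordinate of $(a,z)$ by at most $\chi$ changes $X$ by at most $\chi\sqrt{Mp^3}\le15\chi M^2$. The matrices $X(a,z)$ therefore have a deterministic net of radius $\kappa\lambda^2/\Lambda$ with at most

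$$
\left(\frac{30\Lambda M^2}{\kappa\lambda^2}\right)^{2M}
$$

elements.

Suppose that $\|V\|_{\rm op}\le\Lambda$ and that (3) fails for some $X$ with $\lambda<\sigma(X)\le2\lambda$. Then a net element $X'$ satisfies $\sigma(X')\ge\lambda/2$ and $|VX'|\le5\kappa\lambda^2$.

For fixed $X'$ with $\sigma(X')\ge\lambda/2$, the matrix $VX'$ is a Gaussian vector in dimension $pO\ge6M$, with covariance at least $(\omega\lambda/2)^2I$. Bounding its density gives

$$
\mathbb P(|VX'|\le5\kappa\lambda^2)\le(10\kappa\lambda/\omega)^{pO}\le(10\kappa\lambda/\omega)^{6M}.
$$

The union bound over the net is at most

$$
\big(10^9\Lambda^2M^4\kappa^4\lambda^2\omega^{-6}\big)^M\le\big(10^{-3}4^{-i}\big)^M.
$$

Summing over $i$ and adding $e^{-2M}$ proves the claim. ∎

The next lemma shows that the first $p$ moments control all later ones. For one output, the Schur polynomial estimate of [9] plays this role.

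**Lemma D.1.** *Let $V$ be $(p,\kappa)$-nondegenerate with $\|V\|_{\rm op}\le\Lambda$, where $\Lambda\ge1$. Let $y_1,\dots,y_M$ be vectors of norm at most one in any Euclidean space, and put*

$$
Y_j=\sum_nv_n\otimes y_n\otimes u_n^{\otimes2j}.
$$

*If $\sum_{j<p}|Y_j|^2\le\delta^2\le1$, then for every $j\ge0$,*

$$
|Y_j|^2\le2\cdot3^{j+p}M\Lambda^2\sqrt{\delta/\kappa}.
$$

*Proof.* Fix $l\le M$, and set

$$
a_n=y_n\cdot y_l,\qquad z_n=(u_n\cdot u_l)^2,\qquad \mu_j^{(l)}=\sum_nv_na_nz_n^j.
$$

The vector $\mu_j^{(l)}$ is the contraction of $Y_j$ with $y_l\otimes u_l^{\otimes2j}$, whose norm is at most one. Hence $|VX(a,z)|\le\delta$. By (3), there is a polynomial $q$ of degree $d<p$, with coefficient vector of norm one, such that

$$
\big|(a_nq(z_n))_{n\le M}\big|\le\sqrt{\delta/\kappa}. \tag{D.1}
$$

Factor $q(x)=c\prod_{i\le d}(x-\alpha_i)$ over $\mathbb C$. The normalization implies $|c|\prod_i(1+|\alpha_i|)\ge1$. Let $\alpha_i'$ be the point of $[0,1]$ nearest to $\alpha_i$. For $x\in[0,1]$,

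$$
|x-\alpha_i|\ge\tfrac13(1+|\alpha_i|)\,|x-\alpha_i'|.
$$

For $|\alpha_i|\le2$, this follows from $|x-\alpha_i|\ge|x-\alpha_i'|$. For $|\alpha_i|>2$, it follows from $|x-\alpha_i|\ge|\alpha_i|-1$. Thus $\tilde q(x)=\prod_i(x-\alpha_i')$ satisfies $|\tilde q|\le3^p|q|$ on $[0,1]$.

Newton interpolation at the nodes $\alpha_i'$, counted with multiplicity, gives

$$
x^j=r_j(x)+\tilde q(x)f_j(x),\qquad \deg r_j<d.
$$

A divided difference of order $i$ of $x^j$ on $[0,1]$ has absolute value at most $\binom ji$. Therefore $|f_j|\le2^j$ on $[0,1]$, and the absolute values of the coefficients of $r_j$ sum to at most $\sum_i\binom ji2^i=3^j$. Using (D.1), we find

$$
|\mu_j^{(l)}|\le3^j\delta+2^j3^p\Lambda\sqrt{\delta/\kappa}\le2\cdot3^{j+p}\Lambda\sqrt{\delta/\kappa}.
$$

Finally, $|Y_j|^2=\sum_lv_l\cdot\mu_j^{(l)}$ and $|v_l|\le\Lambda$. ∎

*Proof of theorem 6.* **Truncation.** We have

$$
|S_k|\le M\Lambda\left(\frac{b^2}{1+b^2}\right)^{k/2}.
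$$

We can thus choose an odd $L\le Cb^2\log(2M\Lambda/\varepsilon)$ such that the terms of (2) above order $L$ have total norm at most $\varepsilon/4$. Set

$$
\delta=\kappa\left(\frac{\varepsilon}{4L}\right)^4\big(2\cdot3^{L+p}M\Lambda^2\big)^{-2}.
$$

**Compression.** We construct matrices $\Psi_k$ with orthonormal rows, acting on tensors of odd order $k\le L$. Start with $\Psi_1=I_N$. Given $\Psi_{k-2}$, put $\Phi_k=\Psi_{k-2}\otimes I_N\otimes I_N$, and consider

$$
\sum_nv_n\otimes\big(\Phi_ku_n^{\otimes k}\big)\otimes u_n^{\otimes2j},\qquad 0\le j<p. \tag{D.2}
$$

Unfold these tensors with the middle factor as the row index, and place them side by side. The resulting matrix $H_k$ has rank at most $M$.

Obtain an estimate $\hat H_k$ with $|\hat H_k-H_k|\le\delta/2$, as described below. Let the orthonormal columns of $U_k$ be its leading $M$ left singular vectors, or a full basis if there are fewer than $M$ rows. Define $\Psi_k=U_k^{\mathsf T}\Phi_k$. The Eckart–Young theorem gives

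$$
|(I-U_kU_k^{\mathsf T})H_k|\le\delta. \tag{D.3}
$$

**Error of the compression.** Put $\Pi_k=\Psi_k^{\mathsf T}\Psi_k$ and

$$
y_{n,k}=(\Pi_{k-2}\otimes I_N\otimes I_N-\Pi_k)u_n^{\otimes k}
=\Phi_k^{\mathsf T}(I-U_kU_k^{\mathsf T})\Phi_ku_n^{\otimes k}.
$$

These vectors have norm at most one. By (D.3), they satisfy the hypothesis of lemma D.1 for each $k$. Telescoping gives, for odd $l\le L$,

$$
S_l-S_l\Pi_l=\sum_{k=3,5,\dots,l}\ \sum_nv_n\otimes y_{n,k}\otimes u_n^{\otimes(l-k)}.
$$

By the lemma and the choice of $\delta$, each inner sum has norm at most $\varepsilon/(4L)$. Hence $|S_l-S_l\Pi_l|\le\varepsilon/4$.

Estimate $S_l\Psi_l^{\mathsf T}$ by a matrix $\Gamma_l$ with error at most $\varepsilon/4$, and define

$$
\tilde t=\sum_{l\le L,\ l\text{ odd}}\gamma_l\Gamma_l\Psi_lh_l .
$$

Orthogonality and $\sum_l\gamma_l^2\le1$ give $\|\tilde t-t\|\le3\varepsilon/4$.

**Estimation.** Every entry of (D.2) or of $S_l\Psi_l^{\mathsf T}$ has the form

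$$
(S_lP)_o=\gamma_l^{-1}\,\mathbb E[t_o\,(P\cdot h_l)].
$$

Here $o$ is an output index, $l\le L+2p$ is odd, and $P$ is a unit tensor. Apart from the factor $\gamma_l^{-1}$, whose absolute value is at most $2l$, this is a correlational query.

By (1), we can estimate it from examples by replacing $P\cdot h_l$ with

$$
\operatorname{Re}\big[P\cdot(\xi+\mathrm i\zeta)^{\otimes l}\big]/\sqrt{l!}.
$$

The monomials $(\xi+\mathrm i\zeta)^\alpha$ are orthogonal and have squared norms $2^{|\alpha|}\alpha!$. Consequently,

$$
\mathbb E\big|P\cdot(\xi+\mathrm i\zeta)^{\otimes l}\big|^2/l!\le2^l|P|^2. \tag{D.4}
$$

Since $|t|\le M\Lambda$, the estimate of an entry from one example has variance at most $8l^2M^2\Lambda^22^l$, including the label noise. It is computed in polynomial time by the recursion

$$
\Psi_kx^{\otimes k}=U_k^{\mathsf T}\big(\Psi_{k-2}x^{\otimes(k-2)}\otimes x\otimes x\big).
$$

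Only the matrices $U_k$ need to be stored.

Each level involves at most $(p+1)O\max(M,N)N^{2p}$ entries. Use fresh examples for each estimated matrix. By Markov's inequality, all estimates have the required accuracy with probability at least $19/20$, using a number of examples polynomial in

$$
N^p,\quad 2^{L+p},\quad M,\quad O,\quad \Lambda,\quad 1/\delta.
$$

By the choices of $L$ and $\delta$, this number and the running time are bounded by (4). The same bound holds for the number and inverse tolerance of the correlational queries.

**Evaluation.** Draw independent Gaussian vectors $\zeta_1,\dots,\zeta_{n_0}$ once. Define $\hat t$ by replacing each $h_l(\xi)$ in $\tilde t$ with

$$
\frac1{n_0}\sum_{a=1}^{n_0}\operatorname{Re}(\xi+\mathrm i\zeta_a)^{\otimes l}/\sqrt{l!}.
$$

Since $|\Gamma_l|\le2M\Lambda$, inequality (D.4) gives

$$
\mathbb E\|\hat t-\tilde t\|^2\le4L\,2^LM^2\Lambda^2/n_0.
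$$

A value of $n_0$ within the bound (4) therefore makes $\|\hat t-\tilde t\|\le\varepsilon/4$ with probability at least $19/20$. The recursion above evaluates $\hat t$ within the same bound, and $\|\hat t-t\|\le\varepsilon$. ∎
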